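\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thr}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{pr}{Proposition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\lro}{\lambda_{\rm route}}
\newcommand{\lpr}{\lambda_{\rm price}}
\newcommand{\eps}{\varepsilon}

\title{Approximating the Gas Price that Closes a Network of Constant Product Market Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask how high the gas price must be for no trade to be profitable in a network of two-token constant product pools, and how accurately this critical price can be computed. The trader values tokens at fixed bid and ask prices, which covers linear utilities and pure arbitrage. Let $\kappa$ be the largest ratio between two pools of the product of gas fee and depth, and put $K(\kappa)=(1+\sqrt\kappa)^2/(4\sqrt\kappa)$. We prove that a linear program in the square roots of the token prices determines the critical price within a factor $\rho^2K(\kappa)$, and so does the best single route. Here $\rho\ge1$ bounds the marginal return along routes, and is close to one when mispricings are small. The constant $K(\kappa)$ is optimal for both tests. Unless ${\rm NP}\subseteq{\rm BPP}$, it is also optimal among all polynomial-time methods: for every $\kappa>1$, no smaller factor can be achieved for pure arbitrage, even with equal gas fees, any fixed positive rational proportional fee, and $\rho\to1$.
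\end{abstract}

\section{Introduction}

A network of Constant Function Market Makers (CFMMs) may quote inconsistent prices and still offer no profitable trade, because every pool that a transaction touches costs a fixed gas fee. As the price of gas falls, there is a first level at which some trade pays for itself. We call this level the \emph{critical gas price}.

Optimal routing across CFMMs was formulated by Angeris, Chitra, Evans and Boyd \cite{ACEB}. Without gas fees the problem is convex, and the absence of arbitrage is certified by one vector of token prices. Escudero, Lara and Sama \cite{ELS} studied the no-trade condition with gas fees by relaxing the activation variables. In one of their examples they compute the fee that switches off a given pool in the relaxed model. That computation suggests the question treated here. What gas price switches off a whole network in the unrelaxed model, and how well can it be located by token prices, by single routes, or by any efficient test?

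The closest results that we know of are due to Diamandis and Angeris \cite{DA}. They prove that convex flow problems with fixed fees are NP-hard, by a knapsack reduction with linear edges, and they use the Shapley--Folkman lemma to show that the convex hull relaxation has almost integral solutions. Their error estimate, like that of \cite{ELS}, is additive and of the order of several gas fees. It gives no relative accuracy near the critical price, where the net profit tends to zero. Gas-aware routing is also studied in \cite{XM}, and searches for profitable cycles in \cite{Wang,Zhou}. Absence of arbitrage under fixed costs, in markets without price impact, is characterized in \cite{BZ,Za}. Fixed charges combined with convex flow costs appear in network design \cite{Chan,Emek}. There the demand to be routed is prescribed, whereas an arbitrageur may use an arbitrarily small part of the network.

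\subsection*{Our contribution}

We consider two-token constant product pools and a trader with fixed bid and ask valuations. The depth ratio $\kappa$ and the largest marginal return $\rho$ are defined in \eqref{eq:param}, and
\[
K(\kappa):=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.
\]
\begin{itemize}
\item We bound the critical gas price from below by single routes and from above by token prices. The two bounds differ by a factor of at most $\rho^2K(\kappa)$, whatever the number of tokens and pools (Theorem \ref{th:bound}). This gives a polynomial-time approximation (Proposition \ref{pr:lp}).

\item For every $\kappa>1$, we prove that any constant factor below $K(\kappa)$ is NP-hard to achieve under randomized reductions, for pure arbitrage with equal gas fees and $\rho\to1$ (Theorem \ref{th:hard}). Thus $K(\kappa)$ is the exact approximation threshold in the limit of small mispricings.

\item We give explicit markets in which each of the two tests is wrong by a factor arbitrarily close to $K(\kappa)$ (Example \ref{ex:gap}).
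\end{itemize}

\section{Preliminaries}

We write $x^+:=\max\{x,0\}$ and $x^-:=(-x)^+$. Inequalities between vectors are componentwise, $\|f\|_0$ is the number of nonzero entries of $f$, and $q(S):=\sum_{i\in S}q_i$. To approximate $\lambda$ within a factor $C$ is to output a number in $[\lambda,C\lambda]$.

The function $K$ increases on $[1,+\infty[$, and $K(t\kappa)\le\sqrt t\,K(\kappa)$ for $t\ge1$. The Kantorovich inequality \cite{Ka} states that, for positive $q_t,x_t$ with $\max_t x_t^2\le\kappa\min_t x_t^2$,
\begin{equation}\label{eq:kant}
\Big(\sum_t q_t\Big)\Big(\sum_t q_tx_t^2\Big)\le K(\kappa)\Big(\sum_t q_tx_t\Big)^2 .
\end{equation}
Elementary calculus gives, for $A,B,W>0$,
\begin{equation}\label{eq:max}
\max_{y\ge0}\Big(\frac{A^2y}{1+Wy}-B^2y\Big)=\frac{((A-B)^+)^2}{W}.
\end{equation}

A \emph{unique game} is a multigraph without loops or isolated vertices, together with a finite set of labels $\Sigma$ and, for each edge, a bijection between the labels of its two ends. A labeling of the vertices satisfies an edge if the two labels correspond. The \emph{value} of the game is the largest fraction of edges that one labeling satisfies. The 2-to-2 Games Theorem, whose proof was completed by Khot, Minzer and Safra \cite{KMS}, has the following standard consequence (any constant below $1/2$ may replace $1/3$).

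\begin{thr}[\cite{KMS}]\label{th:ug}
For every $\delta\in\,]0,1/3[$ there is a set $\Sigma$ such that it is NP-hard to distinguish unique games over $\Sigma$ of value at least $1/3$ from those of value at most $\delta$.
\end{thr}

We also use expanders (see \cite[Section 2]{Di}). There are constants $\Delta_0,c_0>0$ and, for every $N\ge2$, a polynomial-time constructible graph on $N$ vertices with degrees at most $\Delta_0$, whose Laplacian has second smallest eigenvalue at least $c_0$. On this graph, the electrical flow routes any demand vector $\chi$ of zero sum, and the squares of its edge flows add up to at most $\|\chi\|_2^2/c_0$.

\section{The No-trade Threshold with Gas Fees}

There are $n$ tokens and $m$ pools. Pool $i$ holds two tokens. It has reserves $R^i>0$, trade function $\varphi(R)=\sqrt{R_1R_2}$, fee parameter $\gamma_i\in\,]0,1]$ and connectivity matrix $A^i$, which places its two tokens among the $n$. Using it costs $\lambda q_i$, where $q_i>0$ is fixed and $\lambda>0$ is the gas price. The routing problem of \cite{ACEB,ELS} is
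\begin{equation}\tag{$\mathcal P(\mathbf b,\lambda q)$}
\begin{array}{ll}
\text{maximize}& u(\Psi)-\lambda\langle q,\eta\rangle\\[2pt]
\text{subject to}& \Psi=\sum_{i=1}^mA^i(x^i-y^i),\quad \varphi(R^i+\gamma_iy^i-x^i)=\varphi(R^i),\\[2pt]
&0\le x^i\le R^i,\quad 0\le y^i\le\eta_ib^i,\quad \eta_i\in\{0,1\},\quad i=1,\dots,m.
\end{array}
\end{equation}
As in \cite{ELS}, the \emph{no-trade condition} means that zero is its only solution.

We choose the unit of each token so that the trader can sell it at price $1$. A shortfall of token $j$ costs $\bar p_j\in[1,+\infty]$ per unit, so that
\[
u(\Psi):=\sum_{j=1}^n(\Psi_j^+-\bar p_j\Psi_j^-),
\]
with $\infty\cdot0=0$. The case $\bar p=\mathbf 1$ is a linear utility, as in the examples of \cite{ELS}. The case $\bar p=+\infty$ imposes $\Psi\ge0$, as in the arbitrage problem of \cite{ACEB}, and we call it \emph{pure arbitrage}. In all cases
\begin{equation}\label{eq:u}
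u(\Psi)\le\langle\pi,\Psi\rangle\quad\text{for every }\pi\in\Pi:=\{\pi\in\mathbb R^n:\mathbf 1\le\pi\le\bar p\}.
\end{equation}

A trade with reserve change $\zeta=\gamma_iy^i-x^i$ yields no more than the trade $(\zeta^-,\zeta^+/\gamma_i)$, so it suffices to consider one-way swaps. We assume that each entry of $b^i$ is at least the sum of all reserves. By \eqref{eq:u} with $\pi=\mathbf 1$, these bounds exclude no family of swaps with $u(\Psi)\ge0$, and we ignore them from now on.

\begin{defn}
Let $V(S)$ be the largest utility attainable with the pools in $S$, before gas. The critical gas price is
\[
\lambda^*:=\max_{S\ne\emptyset}\frac{V(S)}{q(S)}.
\]
\end{defn}

The no-trade condition holds if $\lambda>\lambda^*$ and fails if $\lambda<\lambda^*$.

\subsection{Necessary Conditions: Routes}

A pool $i$ with tokens $j,k$ gives two arcs, one in each direction. For the arc $e=(j,k)$, put $q_e:=q_i$, $a_e:=(R^i_j/\gamma_i)^{1/2}$ and $h_e:=(\gamma_iR^i_k/R^i_j)^{1/2}$. Tendering $y$ units of $j$ returns
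\begin{equation}\label{eq:swap}
\frac{h_e^2\,y}{1+y/a_e^2}
\end{equation}
units of $k$. The \emph{depth} of the pool is $\ell_i:=(R^i_jR^i_k/\gamma_i)^{1/2}$. It equals $a_e^2h_e$ for either arc.

A \emph{route} $P=(e_1,\dots,e_l)$ is a simple directed path or cycle through distinct pools. Put
\[
H_0:=1,\qquad H_t:=h_{e_1}\cdots h_{e_t},\qquad H(P):=H_l,\qquad \nu_t:=H_{t-1}/a_{e_t}.
\]
As is well known (see \cite{Wang}), the composition of the maps \eqref{eq:swap} has the same form. By induction, it is $H(P)^2y/(1+y\sum_t\nu_t^2)$. Let $\theta_P:=1$ for a cycle and $\theta_P:=\sqrt{\bar p_j}$ for a path starting at $j$. By \eqref{eq:max}, the highest gas price at which some route breaks even is
\begin{equation}\label{eq:route}
\lro:=\max_P\frac{((H(P)-\theta_P)^+)^2}{\big(\sum_tq_{e_t}\big)\big(\sum_t\nu_t^2\big)}\le\lambda^*.
\end{equation}

\subsection{Sufficient Conditions: Prices}

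By \eqref{eq:max}, the profit available in pool $i$ at token prices $\pi>0$ is
\begin{equation}\label{eq:sigma}
\sigma_i(\pi)=\max_{e=(j,k)\text{ arc of }i}a_e^2\big((h_e\sqrt{\pi_k}-\sqrt{\pi_j})^+\big)^2 .
\end{equation}
From \eqref{eq:u} we get $V(S)\le\sum_{i\in S}\sigma_i(\pi)$ for $\pi\in\Pi$. Hence
\begin{equation}\label{eq:price}
\lambda^*\le\lpr:=\inf_{\pi\in\Pi}\max_i\frac{\sigma_i(\pi)}{q_i}.
\end{equation}
This test asks for prices at which no pool is worth its own gas fee. It is the dual counterpart of the convex hull relaxation in \cite{DA}. We compare the two tests in terms of
\begin{equation}\label{eq:param}
\kappa:=\frac{\max_iq_i\ell_i}{\min_iq_i\ell_i},\qquad \rho:=\max\Big\{1,\max_PH(P)^2\Big\}.
\end{equation}
For instance, $\rho\le1.01$ says that no route returns more than one percent on an infinitesimal trade.

\begin{thr}\label{th:bound}
In every market of this section,
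\[
\lro\le\lambda^*\le\lpr\le\rho^2K(\kappa)\,\lro .
\]
The last inequality is witnessed by a price vector with entries in $[1,\rho]$.
\end{thr}

\begin{proof}
Only the last inequality remains. Put $\lambda:=\rho^2K(\kappa)\lro$.

Let $P$ be a route with $H(P)>1$. Applying the definition of $\rho$ to its initial and final segments gives $\rho^{-1/2}\le H_t\le\rho^{1/2}$ for all $t$. If $e_t$ belongs to pool $i$, then $\nu_t^2/q_{e_t}=H_{t-1}H_t/(q_i\ell_i)$. These numbers therefore lie within a factor $\rho^2\kappa$ of each other. We apply \eqref{eq:kant} with $x_t=\nu_t/\sqrt{q_{e_t}}$ and use $K(\rho^2\kappa)\le\rho K(\kappa)$. Together with \eqref{eq:route}, this yields
\begin{equation}\label{eq:key}
\sqrt\rho\,(H(P)-\theta_P)\le\sqrt\lambda\sum_t\nu_t\sqrt{q_{e_t}} .
\end{equation}
This inequality is trivially true when $H(P)\le1$.

We now construct prices from paths, as is usual for linear systems with two variables per inequality \cite{Sh}. Define the increasing maps $F_e(z):=h_ez-\sqrt{\lambda q_e}/a_e$ and
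\[
F_P(z):=F_{e_1}\circ\dots\circ F_{e_l}(z)=H(P)z-\sqrt\lambda\sum_t\nu_t\sqrt{q_{e_t}}.
\]
Let $z_j$ be the maximum of $F_P(1)$ over all simple paths starting at $j$, the empty path included. Then $1\le z_j\le\sqrt\rho$, and $z_j\le\sqrt{\bar p_j}$ by \eqref{eq:key}. For a cycle $C$, \eqref{eq:key} gives
\begin{equation}\label{eq:cyc}
F_C(z)\le z\quad\text{for }0\le z\le\sqrt\rho.
\end{equation}
The same holds when $C$ consists of the two arcs of one pool $i$, since then $H(C)=\gamma_i\le1$.

We claim that $F_e(z_k)\le z_j$ for each arc $e=(j,k)$. Let $P$ attain $z_k$. If $P$ avoids $j$, then $eP$ is a simple path from $j$, and the claim follows. Otherwise $eP$ is a cycle $C$ followed by a simple path $P'$ from $j$, and by \eqref{eq:cyc},
\[
F_e(z_k)=F_C(F_{P'}(1))\le F_C(z_j)\le z_j.
\]
By \eqref{eq:sigma}, the prices $\pi_j:=z_j^2$ satisfy $\sigma_i(\pi)\le\lambda q_i$ for all $i$.
\end{proof}

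\begin{pr}\label{pr:lp}
For rational data and $\eps>0$, one can approximate $\lambda^*$ within a factor $(1+\eps)\rho^2K(\kappa)$ in time polynomial in the input size and $\log(1/\eps)$.
\end{pr}

\begin{proof}
Put $Z:=\prod_e\max\{1,h_e\}\ge\sqrt\rho$. Consider the linear program of minimizing $v\ge0$ subject to
\[
1\le z_j\le\min\{Z,\sqrt{\bar p_j}\},\qquad a_e(h_ez_k-z_j)\le v\sqrt{q_e}\quad\text{for all }e=(j,k).
\]
By Theorem \ref{th:bound}, the square of its value lies between $\lambda^*$ and $\rho^2K(\kappa)\lro$. The coefficients are square roots of rationals and $\log Z$ is polynomially bounded. Rounding them to polynomially many bits thus gives the value with any prescribed exponentially small additive error. This suffices, because by \eqref{eq:route} either $\lro\ge2^{-\rm poly}$, or $\lro=0$ and then $\lambda^*=0$.
\end{proof}

\section{Optimality of the Approximation Bound}

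\begin{thr}\label{th:hard}
Fix $\kappa_0>1$, a rational $\gamma\in\,]0,1[$ and $1\le C<K(\kappa_0)$. Consider pure arbitrage in markets with $q_i=1$ and $\gamma_i=\gamma$ for all $i$, with $\kappa\le\kappa_0$, and with $\rho\le1+1/n$. If $\lambda^*$ can be approximated within a factor $C$ on these markets in randomized polynomial time, then ${\rm NP}\subseteq{\rm BPP}$.
\end{thr}

On the same markets, Proposition \ref{pr:lp} achieves the factor $K(\kappa_0)+O(1/n)$.

The idea is as follows. A cycle sends the same amount through deep and shallow pools, so it cannot use both at their best scale. A trade that branches can do so, by feeding several shallow pools from fewer deep ones. We build markets in which a good trade with much branching exists if a unique game has large value, and does not exist if the value is small.

\subsection{From Circulations to Markets}

Let $\mathcal G$ be a loopless directed multigraph on $n$ vertices, whose arcs carry integers $c_e\ge1$ and $\omega_e\in\{0,1\}$. Circulations are always nonnegative. Put $\mathcal E(f):=\sum_ef_e^2/c_e^2$ and
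\[
\Lambda(\mathcal G):=\max\Big\{\frac{\langle\omega,f\rangle^2}{\|f\|_0\,\mathcal E(f)}:\ f\ne0\text{ a circulation}\Big\},
\]
with $\Lambda(\mathcal G)=0$ if $\mathcal G$ is acyclic. Given $\xi>0$, let $\mathcal M(\mathcal G,\xi)$ be the pure arbitrage market with one token per vertex and one pool per arc $e=(j,k)$. This pool has $q_e=1$, fee parameter $\gamma$, and reserves $\gamma c_e^2$ of $j$ and $\exp(2\xi\omega_e)c_e^2$ of $k$. Thus $a_e=c_e$ and $h_e=\exp(\xi\omega_e)$, while the reverse arc has $h\le\gamma$. The depth is $c_e^2\exp(\xi\omega_e)$, and $\rho\le\exp(2\xi n)$.

\begin{pr}\label{pr:lin}
If $\exp(\xi n)\le1/\gamma$, then the market $\mathcal M(\mathcal G,\xi)$ satisfies
\[
\xi^2\Lambda(\mathcal G)\le\lambda^*\le\exp(2\xi n)\,\xi^2\Lambda(\mathcal G).
\]
\end{pr}

\begin{proof}
For a set $S$ of arcs, quadratic programming duality gives
\[
E(S):=\max_f\big(2\langle\omega,f\rangle-\mathcal E(f)\big)=\min_{\phi\in\mathbb R^n}\sum_{e=(j,k)\in S}c_e^2\big((\omega_e+\phi_k-\phi_j)^+\big)^2,
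\]
where $f$ runs over the circulations supported in $S$. Optimizing the scale of $f$ shows that $\Lambda(\mathcal G)=\max_SE(S)/|S|$. It remains to compare $V(S)$ with $\xi^2E(S)$.

A gap larger than $1$ between consecutive values of $\phi$ can be shrunk to $1$ without increasing any term. So some minimizer has $0\le\phi\le n-1$. At the prices $\pi_j=\exp(2\xi\phi_j)$, reverse arcs yield no profit, because $\gamma\exp(\xi n)\le1$. On the other arcs,
\[
h_e\sqrt{\pi_k}-\sqrt{\pi_j}\le\exp(\xi n)\,\xi\,(\omega_e+\phi_k-\phi_j)^+.
\]
Hence $V(S)\le\sum_{e\in S}\sigma_e(\pi)\le\exp(2\xi n)\xi^2E(S)$.

Conversely, any $\pi\ge\mathbf 1$ has the form $\exp(2\xi\phi)$ with $\phi\ge0$. The exponential has slope at least $1$ on $\mathbb R_+$, so
\begin{equation}\label{eq:low}
\sigma_e(\pi)\ge\xi^2c_e^2\big((\omega_e+\phi_k-\phi_j)^+\big)^2 .
\end{equation}
Let $\mathcal T$ be the set of vectors dominated by a net trade with the pools of $S$. It is a sum of closed convex sets that are bounded above, so it is closed and convex. If $v>V(S)$, then $\mathcal T$ misses the simplex $\{\Psi\ge0:\sum_j\Psi_j=v\}$. Strict separation gives $\pi$ with $0\le\sup_{\Psi\in\mathcal T}\langle\pi,\Psi\rangle<v\min_j\pi_j$. Scaling to $\min_j\pi_j=1$ and using \eqref{eq:low}, we obtain $\xi^2E(S)\le\sum_{e\in S}\sigma_e(\pi)<v$.
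\end{proof}

A \emph{link of width $w$} is a directed path of $w$ arcs whose inner vertices meet no other arc. All its arcs have $c_e=w$, and only the first has $\omega_e=1$. A link carrying flow $x>0$ contributes
\begin{equation}\label{eq:link}
x\ \text{ to }\langle\omega,f\rangle,\qquad w\ \text{ to }\|f\|_0,\qquad x^2/w\ \text{ to }\mathcal E(f).
\end{equation}

\subsection{Construction of the Network}

Fix integers $r>s\ge1$ and put
\[
K_0:=K(r^2/s^2)=\frac{(r+s)^2}{4rs}.
\]
From now on, constants in $O(\cdot)$ depend only on $r$ and $s$. Let $1/\eps$ be a large integer, and set
\[
T:=2\eps^{-3},\quad d:=rsT^4,\quad\Delta:=2d>\Delta_0,\quad Q:=dT/\eps,\quad L:=\Delta^{T+\eps^{-2}}Q/\eps .
\]
Choose $0<\mu\le\eps/(2T)$ with $2\Delta(2\mu)^{\eps/T}\le1/101$, and put $\beta:=\eps^2\mu\Delta^{-T}$. Next choose $\delta$ as in Proposition \ref{pr:list} below, $\Sigma$ as in Theorem \ref{th:ug}, and an integer $g\ge\max\{2,\log_2|\Sigma|\}$. Finally put $B:=g^2(T+1)(2d)^g$. None of these constants depends on the game.

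Given a unique game over $\Sigma$, we build $\mathcal G$ in three steps. The first is degree reduction by sampling, which goes back to Trevisan \cite{Tr} and was sharpened by Lee and Manurangsi \cite{LM}.

\begin{itemize}
\item[$(i)$] \emph{Clouds.} Take layers $0,\dots,T$. Each contains $B\deg(v)$ copies of every vertex $v$ of the game. The copies are called \emph{clouds}, and $N$ is their number in one layer. Put $w_t:=r$ for odd $t$ and $w_t:=s$ for even $t$. In \emph{stage} $t\in\{1,\dots,T\}$, make $dN/w_t$ independent draws. A draw picks a uniform edge of the game with a uniform orientation $(v,v')$, and joins a uniform copy of $v$ in layer $t-1$ to a uniform copy of $v'$ in layer $t$. Each end is then uniform in its layer.

Delete every drawn edge whose tail has out-degree above $\Delta$, whose head has in-degree above $\Delta$, or which lies on an undirected cycle of length at most $g$. Two parallel edges count as a cycle.

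\item[$(ii)$] \emph{Links.} The \emph{lift} has a vertex for each pair of a cloud and a label. Each surviving edge has $|\Sigma|$ lifts, which match the labels of its ends according to its bijection. Replace each lifted edge of stage $t$ by a link of width $w_t$. Then merge the vertices of each cloud of layer $0$ into one \emph{entry}, and those of each cloud of layer $T$ into one \emph{exit}.

\item[$(iii)$] \emph{Return arcs.} A \emph{bundle} consists of $d$ parallel arcs with $c_e=s$ and $\omega_e=0$. Place an expander on the exits and replace each of its edges by two opposite bundles. Choose a uniformly random bijection from exits to entries, and add a bundle from each exit to its entry.
\end{itemize}

The expected number of deleted edges is at most $3TN$. Indeed, the number of other edges leaving the tail of a given edge has mean and variance at most $d$. It reaches $2d$ with probability at most $1/d$, and the same holds at the head. Degrees thus account for at most $2TN$ deletions on average. The expected number of edges is at most $d/B$ between two given clouds, and at most $2d$ at one cloud. So the expected number of cycles of length $l$ is at most $(T+1)N(2d)^l/B$, and short cycles account for at most $N$ deletions.

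\subsection{Games of Large Value}

\begin{pr}\label{pr:yes}
If the game has value at least $1/3$, then $\Lambda(\mathcal G)\ge1-O(\eps)$ with probability at least $0.9$.
\end{pr}

\begin{proof}
Fix a labeling that satisfies a fraction $\alpha\ge1/3$ of all edges, and a fraction $\alpha_v$ of those at $v$. For each satisfied edge of stage $t$, put flow $w_t$ on the lift selected by the labeling. Before deletions, the inflow at a copy of $v$ in layers $1,\dots,T$ has mean $d\alpha_v$ and variance at most $rd$. So does the outflow in layers $0,\dots,T-1$.

Let $D$ be the sum of the absolute deviations of all these inflows and outflows from $d\alpha_v$, after deletions. Then
\[
\mathbb E\,D\le2TN\sqrt{rd}+6rTN=O(dN/T).
\]
With probability at least $0.9$ we have $D=O(dN/T)$, and we assume this.

Each stage carries a total flow within $D$ of $\alpha dN$. The imbalances at the inner vertices add up to at most $D$ in absolute value. Decompose the flow into paths from vertices of excess outflow to vertices of excess inflow, and keep only those from an entry to an exit. This leaves a flow $f$ of value at least $\alpha dN-2D$. By \eqref{eq:link}, $\langle\omega,f\rangle\ge\alpha TdN-O(dN)$, while the links contribute at most $\alpha TdN+O(dN)$ to each of $\|f\|_0$ and $\mathcal E(f)$.

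Each entry and each exit handles at most $r\Delta=O(d)$ units. Supply the entries through their bundles. This leaves on the exits a demand $\chi$ of zero sum with $\|\chi\|_2^2=O(d^2N)$, which we route through the expander. Splitting flows equally within bundles, we obtain a circulation, and we add only $O(dN)$ to $\|f\|_0$ and $\mathcal E(f)$. Thus $\Lambda(\mathcal G)\ge1-O(1/T)$.
\end{proof}

\subsection{Games of Small Value}

A set $U$ of vertices of the lift is \emph{$L$-bounded} if it has at most $L$ elements in each cloud. Let ${\rm e}(U)$ be the number of lifted edges inside $U$. We first show that such sets span hardly more edges than a forest. A direct union bound over labelings, as in \cite{LM}, would require a relation between $\delta$ and $|\Sigma|$. We avoid this by specifying only a few labels and letting the bijections determine the others.

\begin{pr}\label{pr:list}
There is $\delta>0$, depending only on $T,d,L,\beta$, with the following property. If the game has value at most $\delta$, then with probability at least $0.99$ every $L$-bounded set satisfies ${\rm e}(U)\le|U|+\beta N$.
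\end{pr}

\begin{proof}
For a fixed $L$-bounded set $W$, a draw of stage $t$ has a lift inside $W$ with probability at most $4L^2\delta$. To see this, number the elements of $W$ in each cloud. Let each vertex of the game independently choose one of the layers $t-1,t$, one of its copies there, and an index in $\{1,\dots,L\}$, all uniformly. It takes the label with that index, or an arbitrary one if there is none. The expected fraction of satisfied edges is at least the probability in question divided by $4L^2$, and it is at most $\delta$.

Number the draws $1,\dots,M$, where $M\le TdN$. A \emph{slot} is a pair of a cloud and an index in $\{1,\dots,L\}$. There are $N_1:=L(T+1)N$ slots. A \emph{description} consists of a subset of $\{1,\dots,L\}^2$ for each draw, and a set of at most $N_1/g$ slots, called \emph{roots}, each with a label. Since $|\Sigma|\le2^g$, there are at most $2^{L^2M+2N_1}$ descriptions.

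Fix a description. The first $k$ draws define a graph $\Gamma_k$ on the slots, in which each draw joins the prescribed pairs of slots of its two clouds. Label every slot connected to a root in $\Gamma_k$ by transporting a root label through the bijections, along a path chosen by a fixed rule. This gives an $L$-bounded set $W_k$ that depends only on the first $k$ draws. Call draw $k$ \emph{lucky} if it has a lift inside $W_{k-1}$. Given the earlier draws, this has probability at most $4L^2\delta$. Hence the probability that some description has at least $\beta N/L$ lucky draws is at most
\[
2^{L^2M+2N_1}\,2^M\,(4L^2\delta)^{\beta N/L}.
\]
This is at most $100^{-N}$ once $\delta$ is small in terms of $T,d,L,\beta$.

Now suppose that $U$ is $L$-bounded and ${\rm e}(U)>|U|+\beta N$. We exhibit such a description. Assign the elements of $U$ to distinct slots of their clouds. For each surviving edge record its lifts inside $U$, and for each deleted edge record the empty set. As $k$ increases, whenever $\Gamma_k$ has a component with at least $g$ slots and no root, make one of its slots a root, with its true label. These components are pairwise disjoint, so there are at most $N_1/g$ roots. All transported labels are the true ones.

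The cycle rank of $\Gamma_M$ is at least ${\rm e}(U)-|U|>\beta N$, and each draw raises the cycle rank by at most $L$. So for at least $\beta N/L$ values of $k$, some lift of draw $k$ lies on a cycle of $\Gamma_k$. The lifts of one edge form a matching, so this cycle projects to a closed non-backtracking walk along surviving edges. No cycle of length at most $g$ survives, so any $g$ consecutive edges of this walk form a path. Therefore the $g-1$ edges on either side of our lift come from earlier draws. Both of its ends lie in components of $\Gamma_{k-1}$ with at least $g$ slots, and hence in $W_{k-1}$. Draw $k$ is lucky.
\end{proof}

The error $\beta N$ still permits a small dense region, and a trader could operate there alone. The random bijection prevents this. Assume the conclusion of Proposition \ref{pr:list}. Let $U_0$ be a largest $L$-bounded set, possibly empty, with ${\rm e}(U_0)\ge(1+\eps^2)|U_0|$. Let $X$ be the set of clouds that meet it. Then $|X|\le\beta N/\eps^2$, and by maximality
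\begin{equation}\label{eq:sparse}
{\rm e}(U)\le(1+\eps^2)|U|\quad\text{for every $L$-bounded $U$ that avoids }X.
\end{equation}
Call an entry \emph{bad} if a directed path of surviving edges, possibly empty, leads from it to $X$. There are at most $\Delta^T|X|\le\mu N$ bad entries, and they are determined before the bijection is drawn.

The \emph{skeleton} is the directed graph on the clouds with one arc for each surviving edge and one for each bundle. Its out-degrees are at most $\Delta$.

\begin{pr}\label{pr:cycles}
With probability at least $0.99$ over the bijection, every simple directed cycle of the skeleton, of any length $l$, contains at most $\eps l/T$ bad entries.
\end{pr}

\begin{proof}
A violating cycle has at least $k:=\lceil\eps l/T\rceil$ bad entries, so $l\le T\mu N/\eps\le N/2$. Specify a bad entry as its start, the index of the outgoing arc at each step, and the positions of $k-1$ further bad entries. There are at most $\mu N\Delta^l2^l$ choices.

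Follow such a specification, revealing the bijection only when it is used. On a simple cycle each use is new, and at least $N/2$ entries remain unmatched. A use therefore leads to a bad entry with conditional probability at most $2\mu$, and to the start with conditional probability at most $2/N$. The total probability is at most
\[
\sum_{l\ge1}\mu N(2\Delta)^l(2\mu)^{k-1}\frac2N\le\sum_{l\ge1}\big(2\Delta(2\mu)^{\eps/T}\big)^l\le0.01 .\qedhere
\]
\end{proof}

\begin{pr}\label{pr:no}
If the game has value at most $\delta$, then $\Lambda(\mathcal G)\le1/K_0+O(\eps)$ with probability at least $0.98$.
\end{pr}

\begin{proof}
Assume the conclusions of Propositions \ref{pr:list} and \ref{pr:cycles}. Let $f\ne0$ be a circulation, scaled so that $\mathcal E(f)=\|f\|_0=:m_0$. We must prove that $\langle\omega,f\rangle\le(K_0^{-1/2}+O(\eps))m_0$. At most $m_0$ links carry flow. By the Cauchy--Schwarz inequality, $\|f\|_1\le rm_0$ and
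\begin{equation}\label{eq:cs}
\text{any $k$ links carry a total flow of at most }\sqrt{rkm_0}.
\end{equation}

$(i)$ \emph{Bad and overloaded entries.} The circulation projects to one on the skeleton, of total mass at most $rm_0$. Decompose the latter into simple cycles. By Proposition \ref{pr:cycles}, the bad entries receive at most $\eps rm_0/T$ in total. An entry that receives $x$ is fed by one bundle, which contributes at least $x^2/(ds^2)$ to $\mathcal E(f)$. So the entries with $x>Q$ receive at most $ds^2m_0/Q=\eps s^2m_0/T$ in total.

On the links, $f$ is a sum of paths from entries to exits, each with $T$ links. Remove the paths that start at an entry of either kind, and call the remaining flow $f'\le f$. Then $\langle\omega,f'\rangle\ge\langle\omega,f\rangle-O(\eps m_0)$, and $f'$ avoids $X$. At most $\Delta^T$ entries lead to a given cloud, so $f'$ sends at most $\Delta^TQ$ through it.

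$(ii)$ \emph{A sparse subgraph.} Consider the intervals $[\eps\Delta^{-j},\eps\Delta^{1-j}[$ for $1\le j\le\eps^{-2}$. One of them, say $[\tau,\Delta\tau[$, contains the value of $f'$ on at most $\eps^2m_0$ links. Similarly, there are an odd stage $t_0\in[3,\eps T+1]$ and an even stage $t_1\in[T-\eps T,T-2]$, each with at most $\eps^2m_0$ links that carry flow.

Let $\mathcal H$ be the subgraph of the lift formed by the links of stages $t_0,\dots,t_1$ on which $f'\ge\tau$. All stages carry the same total flow, and $\tau\le\eps$. So the links outside $\mathcal H$ contribute $O(\eps m_0)$ to $\langle\omega,f'\rangle$. The vertex set $U$ of $\mathcal H$ avoids $X$, and it is $L$-bounded because $\Delta^TQ/\tau\le L$. Since $|U|\le2m_0$, \eqref{eq:sparse} gives
\begin{equation}\label{eq:deg}
\sum_{v\in U}(\deg_{\mathcal H}v-2)\le4\eps^2m_0 .
\end{equation}

$(iii)$ \emph{Branching is rare.} Call $v\in U$ \emph{regular} if it has exactly one incoming and one outgoing link in $\mathcal H$. Suppose that $v$ has no incoming or no outgoing link in $\mathcal H$. Either $v$ lies in layer $t_0-1$ or $t_1$, or less than $\Delta\tau$ passes through it under $f'$. In the second case all its links in $\mathcal H$ have values in $[\tau,\Delta\tau[$. So at most $3\eps^2m_0$ links of $\mathcal H$ meet such vertices.

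In particular, at most $6\eps^2m_0$ vertices have degree one. By \eqref{eq:deg}, the degrees that are at least $3$ add up to at most $3(4+6)\eps^2m_0$. Altogether, at most $33\eps^2m_0$ links of $\mathcal H$ meet a vertex that is not regular. By \eqref{eq:cs}, they carry $O(\eps m_0)$.

$(iv)$ \emph{Conclusion.} Every link has exactly one end in an odd layer. Let $Y$ be the set of regular vertices in odd layers. Each $v\in Y$ has an incoming link of width $r$ and an outgoing link of width $s$ in $\mathcal H$, and these pairs are disjoint. By conservation of flow, the two values of $f'$ differ by at most $\Delta\tau\le\eps$. Let $x_v$ be the smaller one. The previous steps and \eqref{eq:link} give
\[
\langle\omega,f\rangle\le2\sum_{v\in Y}x_v+O(\eps m_0),\qquad(r+s)|Y|\le m_0,\qquad\Big(\frac1r+\frac1s\Big)\sum_{v\in Y}x_v^2\le m_0 .
\]
By the Cauchy--Schwarz inequality, $2\sum_vx_v\le2m_0\sqrt{rs}/(r+s)=m_0K_0^{-1/2}$.
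\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hard}]
Choose $r>s$ with $r^2/s^2<\kappa_0$ and $K_0>C$. Given a game, build $\mathcal G$ in randomized polynomial time, and let $n$ be its number of vertices. Define $\xi$ by $\exp(\xi)=1+1/(An^2)$, where $A$ is a large integer constant. The market $\mathcal M(\mathcal G,\xi)$ has rational data of polynomial size. For $A$ large enough, it satisfies
\[
\kappa\le\frac{r^2}{s^2}\exp(\xi)\le\kappa_0,\qquad\rho\le\exp(2\xi n)\le\min\Big\{1+\frac1n,\ 1+\eps,\ \frac1\gamma\Big\}.
\]
We combine Propositions \ref{pr:lin}, \ref{pr:yes} and \ref{pr:no}. With probability at least $0.9$, a game of value at least $1/3$ gives $\lambda^*\ge(1-O(\eps))\xi^2$, and a game of value at most $\delta$ gives $\lambda^*\le(1/K_0+O(\eps))\xi^2$. For small $\eps$ the ratio of these bounds exceeds $C$. An approximation within a factor $C$ would thus decide the problem of Theorem \ref{th:ug} with bounded error.
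\end{proof}

\begin{remark}
Since $K$ is unbounded, no constant factor is achievable for unrestricted depths unless ${\rm NP}\subseteq{\rm BPP}$. Moreover, for a gas price between the two bounds above, the optimal value of $\mathcal P(\mathbf b,\lambda q)$ is positive in one case and zero in the other. So, under the same assumption and for every $\kappa_0>1$, the net profit of pure arbitrage cannot be approximated within any factor in polynomial time.
\end{remark}

\section{Interpretations and Examples}

The constant grows slowly: $K(1)=1$, $K(4)=1.125$, $K(100)=3.025$ and $K(10^4)\approx25.5$. When gas fees are equal, depths are comparable and mispricings are small, both tests are nearly exact. The next example shows, with no complexity assumption, how each of them fails otherwise.

\begin{ex}\label{ex:gap}
Fix $r>s$ and let $\xi\to0$ in the following markets $\mathcal M(\mathcal G,\xi)$, so that $\kappa\to r^2/s^2$ and $\rho\to1$.
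\begin{itemize}
\item[$(a)$] Join two tokens by a link of width $r$ in one direction and a link of width $s$ in the other. By \eqref{eq:link}, $\Lambda=1/K_0$. If $\sigma_e(\pi)\le\lambda$ for all $e$, then \eqref{eq:low} gives $\xi(\omega_e+\phi_k-\phi_j)\le\sqrt\lambda/c_e$. Summing around the cycle, we get $2\xi\le2\sqrt\lambda$. Hence $\lpr\ge\xi^2$, and Proposition \ref{pr:lin} and Theorem \ref{th:bound} give $\lpr/\lambda^*\to K_0$. At gas prices between $\lambda^*$ and $\lpr$ no trade is profitable, yet no price vector certifies it.

\item[$(b)$] Take instead $s$ links of width $r$ in one direction and $r$ links of width $s$ in the other. Sending through each link a flow equal to its width shows that $\Lambda\ge1$. The pools of a route either form the market in $(a)$ or contain no directed cycle of $\mathcal G$. The same two results give $\lambda^*/\lro\to K_0$. At gas prices between $\lro$ and $\lambda^*$ there is a profitable arbitrage, although every single cycle loses money.
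\end{itemize}
\end{ex}

\begin{ex}
For a linear utility, $\Pi$ is a single point, the problem separates over the pools, and the three thresholds coincide. Market IV in the second example of \cite{ELS} has reserves $(20,50)$, and at $t=1$ both of its tokens are valued at $0.168818$. By \eqref{eq:sigma}, the gas fee above which it is inactive equals
\[
0.168818\,\big(\sqrt{50}-\sqrt{20/\gamma}\big)^2 .
\]
This is $0.938$ for $\gamma=0.9$ and $1.121$ for $\gamma=0.99$. The tender bounds $b=2R/\gamma$ used there are not binding. The formula given there for the relaxed model yields the reported $9.379$ for $\gamma=0.9$, and $10.06$ for $\gamma=0.99$. So that relaxation can overstate the threshold considerably even when the price test is exact.
\end{ex}

\section{Conclusions}

For two-token constant product pools and fixed bid and ask valuations, routes and token prices locate the critical gas price within a factor $\rho^2K(\kappa)$. For pure arbitrage with small mispricings, no polynomial-time method improves on $K(\kappa)$ in the worst case, unless ${\rm NP}\subseteq{\rm BPP}$. In that regime, the accuracy with which the no-trade condition can be tested is set by how unequal the products of gas fee and depth are.

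We do not claim that the dependence on $\rho$ is optimal. Our reduction is randomized, and it uses the proportional fee to make each pool useful in only one direction, so it says nothing about the case $\gamma=1$. The threshold for pools with more than two tokens, and for the nonconvex trade functions admitted in \cite{ELS}, remains open.

\end{document}
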